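# Shared Decision Trees with Few Rounds of Queries for Distributed Decision Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a shared decision tree gains from choosing attributes one at a time. Let $d$ be the minimum depth of an exact shared tree for a distributed decision table. We prove that, for each fixed $\alpha\in(0,1)$, there exists a single set of $d\cdot\exp(O(\sqrt{\ln d}))$ attributes whose values always leave at most an $\alpha$-fraction of the pairs of rows with different decisions. The bound does not depend on the number or the size of the tables. For a fixed number $r$ of rounds of parallel queries, there is a threshold. If $\alpha>2^{-r}$, a polynomial algorithm uses only $O(d)$ attributes. If $\alpha<2^{-r}$, some distributed tables require $d\cdot\exp(\Omega(\sqrt{\ln d/\ln\ln d}))$ attributes. For exact trees with $r\ge2$ rounds, the worst-case loss in depth lies between $R^{\Omega(1/\sqrt{r\ln r})}$ and $O(rR^{9/\sqrt r})$, where $R$ is the number of such pairs and the number of attributes is unrestricted.

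**Keywords:** Distributed Data · Shared Decision Tree · Test · Adaptivity.

## 1 Introduction

Decision trees and tests are two basic ways of finding a decision from values of attributes [10]. A tree chooses each attribute after seeing the previous values. A test is a set of attributes fixed in advance, so it is easy to store and can be evaluated in parallel.

Ostonov, Moshkov, and Zielosko [11] studied shared decision trees for a distributed decision table $\mathcal U$, which is a tuple of tables held by different agents. On every input, an $\alpha$-decision tree must reduce the number $R(\mathcal U)$ of pairs of rows with different decisions to at most $\alpha R(\mathcal U)$. They proved that a greedy tree has depth at most $D\ln\frac1\alpha+1$, where $D=D(\mathcal U)$ is a lower bound on the depth of exact trees. This bound does not involve the number of agents. However, the tree is sequential and can be exponentially large, so it has to be simulated anew for each input. Collecting all its attributes into a test gives only a bound exponential in $D$.

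We ask whether this sequential operation is necessary. We allow a tree to compute attributes in $r$ rounds and obtain the following results.

1. For each fixed $\alpha\in(0,1)$, one round with $D\exp(O(\sqrt{\ln D}))=D^{1+o(1)}$ attributes is enough (Theorem 1 and Corollary 1). This is an existence result.
2. For fixed $r$ and $\alpha>2^{-r}$, a polynomial algorithm uses $r$ rounds and $O(D)$ attributes (Theorem 2).
3. For fixed $r$ and $0<\alpha<2^{-r}$, some distributed tables require $D\exp(\Omega(\sqrt{\ln D/\ln\ln D}))$ attributes (Theorem 3). Thus the worst-case loss jumps from a constant to $\exp((\ln D)^{1/2+o(1)})$ as $\alpha$ crosses $2^{-r}$.
4. For exact trees with $r\ge2$ rounds, the worst-case loss lies between $R^{\Omega(1/\sqrt{r\ln r})}$ and $O(rR^{9/\sqrt r})$, where $R=R(\mathcal U)$ (Theorem 4). In this lower bound, the number of attributes is not required to be polynomial in $R$.

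Both lower bounds are effects of distribution. For a single table, the corresponding losses are $O(1/\alpha)$ and $O(rR^{1/r})$ (Proposition 1).

Counting pairs of rows turns the construction of a tree into a covering problem in which the covered set depends on the answer [3, 10]. Guillory and Bilmes [7] analyzed a sequential greedy algorithm for such problems with worst-case answers. The closest work on rounds concerns random answers and expected cost. For independent answers and a covering target $Q$, Agarwal, Assadi, and Khanna [1] and Ghuge, Gupta, and Nagarajan [6] showed that $r$ rounds lose a factor $Q^{1/r}$, up to factors polynomial in $r$ and $\ln Q$. Moreover, one round covers all but an $\alpha$-fraction with a loss that depends only on $\alpha$ [6]. Theorems 3 and 4 show that neither statement extends to worst-case answers. The bounds in [6] for correlated answers depend on the number of possible inputs, which is exponential here.

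Our main upper bound uses dependent random choice [5], the minimax theorem, and standard estimates for Rademacher sums [12]. The lower bounds use graphs of nearly antipodal points on a sphere, as in [2, 4], and random caps, as in [8].

Section 2 gives the definitions, and Sect. 3 proves five auxiliary statements. Section 4 contains the main results. Section 5 treats single tables and an application to graphs, and Sect. 6 concludes the paper.

## 2 Main Notions

In this section, we recall the model from [11] and define trees with a bounded number of rounds.

Let $k\ge2$ and $E_k=\{0,\ldots,k-1\}$. A *decision table* $U$ has entries from $E_k$, columns labeled with distinct attributes, and distinct rows labeled with decisions. Its set of attributes is $At(U)$. A *distributed decision table* is a tuple $\mathcal U=(U_1,\ldots,U_n)$ of such tables, and $At(\mathcal U)=\bigcup_j At(U_j)$. An *input* is any assignment of values from $E_k$ to the attributes from $At(\mathcal U)$. It need not match any row.

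A *conflict* is an unordered pair of rows of one table $U_j$ that have different decisions. Conflicts from different tables are considered different. Let $P(\mathcal U)$ be the set of conflicts and $R(\mathcal U)=|P(\mathcal U)|$. We call $\mathcal U$ *nondegenerate* if $R(\mathcal U)>0$.

A *letter* is a pair $(g,\sigma)$ with $g\in At(\mathcal U)$ and $\sigma\in E_k$. It *removes* a conflict of $U_j$ if $g\in At(U_j)$ and at least one of the two rows has a value other than $\sigma$ in the column $g$. A conflict *survives* a word $\beta$ if no letter of $\beta$ removes it. Deleting all rows that contradict a letter of $\beta$ gives a distributed table $\mathcal U\beta$. Its conflicts are exactly those that survive $\beta$.

Let $0\le\alpha<1$. A decision tree over $At(\mathcal U)$ is an *$\alpha$-decision tree for $\mathcal U$* if $R(\mathcal U\beta)\le\alpha R(\mathcal U)$ for the word $\beta$ read along each path from the root to a terminal node. The label of this node is determined by $\mathcal U\beta$ and plays no role below. The minimum depth of such a tree is $d_\alpha(\mathcal U)$. Trees with $\alpha=0$ are called *exact*.

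A tree *with $r$ rounds* performs the following action at most $r$ times: it chooses a set of attributes, using only the values obtained in earlier rounds, and computes all attributes from this set. Its depth is the maximum total number of attributes computed on an input. We denote by $d_\alpha^r(\mathcal U)$ the minimum depth of an $\alpha$-decision tree with $r$ rounds. A tree with one round is a fixed set of attributes. For $\alpha=0$, such a set is a test for each of the tables $U_1,\ldots,U_n$.

For $0\le\theta<1$, let $D_\theta(\mathcal U)$ be the least number such that each input agrees with some word $\beta$ of at most this length for which $R(\mathcal U\beta)\le\theta R(\mathcal U)$. The parameter from [11] is $D(\mathcal U)=D_0(\mathcal U)$. For a nondegenerate $\mathcal U$ and any word $\beta$,

$$1\le D_\theta(\mathcal U)\le d_\theta(\mathcal U)\le R(\mathcal U),\qquad D(\mathcal U\beta)\le D(\mathcal U).\tag{1}$$

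Indeed, the path of an input in a tree supplies a suitable word. Each conflict is removed by every value of an attribute on which its rows differ. Finally, a word that removes all conflicts of $\mathcal U$ also removes all conflicts of $\mathcal U\beta$.

A *split* of an attribute $g$ is a pair $(A,B)$ of nonempty subsets of $P(\mathcal U)$ such that $|A|=|B|$ and each letter $(g,\sigma)$ removes all of $A$ or all of $B$. The sets $A$ and $B$ may intersect.

*Example 1.* Let $G$ be a graph with vertex set $V$, let $h\ge1$, and let $X$ be a nonempty finite multiset of points from $V^h$. We define a distributed table $\mathcal U(G,X)$.

For each $j\in\{1,\ldots,h\}$, each choice of independent sets $A_1,\ldots,A_{j-1}$ of $G$, and each edge $\{v_0,v_1\}$, we introduce an attribute $g$ of *level* $j$. It has two *sides*

$$S_g^\sigma=A_1\times\cdots\times A_{j-1}\times\{v_\sigma\}\times V^{h-j},\qquad \sigma=0,1.$$

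Each point $x\in X$ has its own table with two rows and two different decisions. This table has a *private* attribute, which occurs nowhere else and has the values $0$ and $1$ in the two rows. Whenever $x\in S_g^\sigma$, the table also has a column $g$ with the value $1-\sigma$ in both rows. Attributes that occur in no table are discarded.

Conflicts correspond to points of $X$, so $R(\mathcal U(G,X))=|X|$. For $\sigma\in\{0,1\}$, the letter $(g,\sigma)$ removes exactly the points in $S_g^\sigma$. A private attribute removes only its own point. These tables can be regarded as $k$-valued for any $k\ge2$, and a value greater than $1$ then removes both sides. For $h=1$, a query to an edge simply removes one of its ends, and the input decides which one.

## 3 Auxiliary Statements

In this section, we prove two statements about splits, construct a graph, and prove two statements about the tables from Example 1. The first part of Lemma 1 is the usual greedy argument [10, 11].

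**Lemma 1.** *Let $\mathcal U$ be nondegenerate, $0\le\theta<1$, $Y\subseteq P(\mathcal U)$, and $c=(|Y|-\theta R(\mathcal U))/D_\theta(\mathcal U)>0$. Then there is an attribute $g$ each value of which removes at least $c$ conflicts from $Y$. This attribute has a split $(A,B)$ with $A,B\subseteq Y$ and $|A|\ge c/2$. Both can be found in polynomial time without knowing $D_\theta(\mathcal U)$.*

*Proof.* For an attribute $g$, let $Z_g$ consist of the conflicts from $Y$ whose tables contain $g$. Divide $Z_g$ into the sets $Z_g^\sigma$, where both rows have the value $\sigma$, and the set $Z_g^*$, where the rows have different values. The letter $(g,\sigma)$ removes exactly $Z_g\setminus Z_g^\sigma$ from $Y$.

Choose $\sigma_g$ that maximizes $|Z_g^\sigma|$, and set $c_g=|Z_g|-|Z_g^{\sigma_g}|$. Every value of $g$ removes at least $c_g$ conflicts from $Y$. The values $\sigma_g$ form an input. Hence at most $D_\theta(\mathcal U)$ letters $(g,\sigma_g)$ together remove at least $|Y|-\theta R(\mathcal U)$ conflicts from $Y$. Therefore an attribute $g$ with maximum $c_g$ satisfies $c_g\ge c$.

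Distribute the sets $Z_g^\sigma$ between two groups, always adding the next set to the group with fewer conflicts. The final sizes differ by at most $|Z_g^{\sigma_g}|$. After adding $Z_g^*$ to both groups, each has at least $c_g/2$ conflicts. The letter $(g,\sigma)$ removes the whole group to which $Z_g^\sigma$ was not assigned. It remains to trim the larger group. □

For a split $(A,B)$ and a set $I\subseteq P(\mathcal U)$, denote

$$\varphi(A,B,I)=\min\{|A\cap I|/|A|,\ |B\cap I|/|B|\}.$$

**Lemma 2.** *Let $\mathcal U$ be nondegenerate, $0<\alpha<1$, $t$ be a positive integer, and $0\le\theta\le\alpha^t/4$. Set $R=R(\mathcal U)$, $D=D_\theta(\mathcal U)$, and*

$$\kappa=\frac{\alpha^t}{8D},\qquad \eta=\alpha^2(128D^2)^{-1/t}.$$

*For any random set $I\subseteq P(\mathcal U)$ that always has at least $\alpha R$ elements, there is a split $(A,B)$ with $|A|\ge\kappa R$ and $\mathbb E\,\varphi(A,B,I)\ge\eta/2$.*

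*Proof.* Call an ordered pair $(e,e')$ of conflicts, possibly equal, *rare* if $\Pr[e,e'\in I]<\eta$. Let $W$ be the intersection of $t$ independent copies of $I$. Put $w=|W|/R$, and let $yR^2$ be the number of rare pairs in $W\times W$.

By Jensen's inequality, $\mathbb Ew\ge\alpha^t$. Also, $\mathbb Ey\le\eta^t$. We can therefore fix $W$ such that

$$w-\frac{\alpha^t}{2\eta^t}\,y\ge\frac{\alpha^t}{2}.$$

For this set, $w\ge\alpha^t/2\ge2\theta$ and

$$y\le\frac{2\eta^tw}{\alpha^t}=\frac{\alpha^tw}{64D^2}\le\frac{w^2}{32D^2}.$$

By Lemma 1, there is a split $(A,B)$ inside $W$ with $|A|\ge wR/(4D)\ge\kappa R$. Then $|A||B|\ge2yR^2$, so at least half of the pairs in $A\times B$ are not rare. The minimum of two numbers from $[0,1]$ is at least their product. Hence

$$\mathbb E\,\varphi(A,B,I)\ge\frac1{|A||B|}\sum_{(e,e')\in A\times B}\Pr[e,e'\in I]\ge\frac\eta2.\qquad\square$$

Let $\xi$ be a standard normal variable. For $x\ge0$, we have

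$$e^{-x^2-2}\le\Pr[\xi>x]\le e^{-x^2/2},\tag{2}$$

where the lower bound follows by integrating the density over $[x,x+1]$. We also use concentration on the unit sphere in $\mathbb R^N$ with the uniform probability measure $\mu$ [9, Theorem 14.1.1]. It states that, if $\mu(Z)\ge1/2$, then the points at Euclidean distance greater than $\rho$ from $Z$ have measure at most $2e^{-\rho^2N/2}$.

**Lemma 3.** *Let $\tau>0$, $0<\varepsilon\le1/8$, $L=\ln\frac1\varepsilon$, $u=L/(2\tau^2)\ge1$, and $p=\Pr[\xi>\tau]$. There is a graph $G$ with $M$ vertices that has the following properties.*

*(a) $uL\le\ln M\le C_1uL\ln(2u)$, where $C_1$ is an absolute constant.*

*(b) Each independent set has at most $\varepsilon M$ vertices.*

*(c) There is a random set of vertices $I$ that contains each vertex with probability $p$ and both ends of each edge with probability at most $\varepsilon$.*

*(d) There is a random independent set $F$ that contains each vertex with the same probability $q\ge\varepsilon^{300}$.*

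*Proof.* Put $s=u^{-1/2}\le1$ and $N=\lceil72u\ln(8/\varepsilon)\rceil$. Take a maximal set of points on the unit sphere in $\mathbb R^N$ with pairwise distances at least $s/6$, and call them *centers*. Comparing volumes shows that there are at most $(13/s)^N$ centers. Divide the sphere into measurable cells, each within distance $s/6$ of its center.

Let $M_0=2(13/s)^N/\varepsilon$. For a cell $Z$, create $\lceil M_0\mu(Z)\rceil$ vertices, and associate with each such vertex $v$ the center $x_v$ of $Z$. Join $v$ and $v'$ if $\|x_v+x_{v'}\|\le s$. There are no loops, since $s\le1$. We have $M_0\le M\le2M_0$, which gives (a).

To prove (b), let $Z$ be the union of the cells represented in an independent set, and assume that $\mu(Z)>\varepsilon/4$. Let $O$ be the set of points at distance less than $s/3$ from $Z$. If $\mu(O)\le1/2$, then concentration applied to the complement of $O$ with $\rho=s/6$ gives $\mu(Z)\le2e^{-s^2N/72}\le\varepsilon/4$, contrary to the assumption. Thus $\mu(O)>1/2$, and $O$ contains two antipodal points. Each of them is within distance $s/2$ of a center represented in the independent set. The corresponding vertices are adjacent, which is impossible. So $\mu(Z)\le\varepsilon/4$, and the independent set has at most $\varepsilon M_0/4+(13/s)^N\le\varepsilon M$ vertices.

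Let $a$ be a standard normal vector in $\mathbb R^N$. Define

$$I=\{v:\langle a,x_v\rangle>\tau\},\qquad F=\{v:\langle a,x_v\rangle>s\|a\|/2\}.$$

Each vertex belongs to $I$ with probability $p$. If both ends of an edge $\{v,v'\}$ belong to $I$, then $\langle a,x_v+x_{v'}\rangle>2\tau$. By (2), this has probability at most $e^{-2\tau^2/s^2}=\varepsilon$. This proves (c).

The set $F$ is independent by the Cauchy–Schwarz inequality. By rotational invariance, it contains all vertices with the same probability $q$. Write $a=\xi x_v+a'$, where $a'$ is orthogonal to $x_v$ and independent of $\xi$. By Markov's inequality, $\|a'\|\le\sqrt{2N}$ with probability at least $1/2$. If also $\xi>s\sqrt{2N}$, then $s\|a\|/2\le\xi/2+s\sqrt{2N}/2<\xi$, so $v\in F$. Since $s^2N\le144L+1$, inequality (2) gives $q\ge\frac12e^{-2s^2N-2}\ge\varepsilon^{300}$. □

**Lemma 4.** *Let $G$ be any graph with $M$ vertices, and suppose that each product of $h$ independent sets contains at most $b$ points of $X$. Then some tree of depth at most $hM$ leaves at most $b$ conflicts of $\mathcal U(G,X)$ on every input. Moreover, $d_0(\mathcal U(G,X))\le hM+b$.*

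*Proof.* Assume that we have found independent sets $A_1,\ldots,A_{j-1}$ such that all surviving points lie in $A_1\times\cdots\times A_{j-1}\times V^{h-j+1}$. Start with $A_j=V$. While $A_j$ contains an edge, compute the attribute of level $j$ given by this edge and by $A_1,\ldots,A_{j-1}$. One of its sides now has no surviving points, and we delete the corresponding vertex from $A_j$. If the attribute was discarded, we delete either end without a query.

After at most $M$ queries, $A_j$ is independent and the assumption holds for $j+1$. After $h$ levels, at most $b$ points survive. Their private attributes remove them. □

**Lemma 5.** *Let $G$ be the graph from Lemma 3, and let $\ell$ and $z\le h$ be positive integers. Consider any tree over the attributes of $\mathcal U(G,X)$ with $r=\ell z$ rounds and depth at most $K$. There is an input with values in $\{0,1\}$ that has the following property. Let $Y$ be the complement in $V^h$ of the union of the sides $S_g^\sigma$ over all nonprivate letters $(g,\sigma)$ read on this input. Then*

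$$\nu(Y)\ge p^rq^{z-1}\Big(1-\frac{rK\varepsilon}{Mp^\ell}\Big),$$

*where $\nu$ is the uniform probability measure on $V^h$.*

*Proof.* Add empty rounds if necessary, and divide the $r$ rounds into $z$ phases of $\ell$ rounds. We generate the answers at random while maintaining a box $B=B_1\times\cdots\times B_h$, initially equal to $V^h$.

In each round of phase $i$, the tree first names its attributes. We then intersect $B_i$ with a fresh copy of $I$ and answer as follows.

- A repeated attribute receives its previous value.
- If a new attribute has level $j\le i$ and an end $v_\sigma$ of its edge lies outside $B_j$, it receives such a value $\sigma$. The side $S_g^\sigma$ is then disjoint from the box.
- Every other attribute receives the value $0$.

Between phases $i$ and $i+1$, we intersect $B_i$ with a fresh copy of $F$, so that $B_i$ becomes an independent set. The final box $B^*$ satisfies $\mathbb E\,\nu(B^*)=p^rq^{z-1}$.

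Fix round number $\rho\le\ell$ of phase $i$ and one of the $K$ possible positions in its list of attributes. Let $S$ be the side selected by the answer in this position. We set $S=\emptyset$ if the position is unused or its attribute is private or repeated. Put

$$b=\nu(B_1\times\cdots\times B_{i-1}\times V^{h-i+1}),$$

so that $\mathbb Eb=(p^\ell q)^{i-1}$. Condition on everything that precedes the round. This determines $b$, the attribute, and its level $j$. Let $B$ be the box after the update in this round. There are three cases.

- If $j<i$, then $B_j$ is independent, and $S\cap B=\emptyset$.
- If $j=i$, then $S$ can meet $B$ only if both ends of the edge lie in the fresh copy of $I$. This has probability at most $\varepsilon$, and always $\nu(S\cap B)\le b/M$.
- If $j>i$, then $S$ restricts coordinate $i$ to an independent set and fixes coordinate $j$. Hence $\nu(S\cap B)\le b\varepsilon/M$.

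Removing the conditioning, we obtain $\mathbb E\,\nu(S\cap B)\le(p^\ell q)^{i-1}\varepsilon/M$. The later random sets are independent of $S$ and $B$, and they retain each point with probability $p^{r-(i-1)\ell-\rho}q^{z-i}$. Therefore

$$\mathbb E\,\nu(S\cap B^*)\le p^{r-\rho}q^{z-1}\frac\varepsilon M\le p^rq^{z-1}\frac{\varepsilon}{Mp^\ell}.$$

Subtracting these bounds for all $rK$ positions from $\mathbb E\,\nu(B^*)$ gives the required lower bound on $\mathbb E\,\nu(Y)$. We fix an outcome for which $\nu(Y)$ is at least its expectation and extend the answers to an input. □

## 4 Main Results

In this section, we first bound the number of attributes needed in one round. We then locate the threshold for a linear bound and finally consider exact trees. All statements hold for every $k\ge2$, and the constants do not depend on $k$.

**Theorem 1.** *Let $\mathcal U$ be a nondegenerate distributed decision table, $0<\alpha<1$, $t$ be a positive integer, and $0\le\theta\le\alpha^t/4$. There is a set of at most*

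$$2^{24}\alpha^{-t-4}D_\theta(\mathcal U)^{1+4/t}$$

*attributes such that fewer than $\alpha R(\mathcal U)$ conflicts survive any assignment of values to these attributes.*

*Proof.* We use the notation of Lemma 2. Let $\mathcal I$ be the family of all subsets of $P(\mathcal U)$ with at least $\alpha R$ elements. By Lemma 2 and the minimax theorem for finite games, there is a probability distribution on splits with $|A|\ge\kappa R$ such that

$$\bar\varphi(I):=\mathbb E\,\varphi(A,B,I)\ge\eta/2\quad\text{for every } I\in\mathcal I.$$

Put $J=\lfloor64/(\kappa\eta^2)\rfloor+1$, and draw $J$ independent splits $(A_i,B_i)$ from this distribution. Denote $a_i(I)=|A_i\cap I|/|A_i|$, $b_i(I)=|B_i\cap I|/|B_i|$, and $\varphi_i=\min\{a_i,b_i\}$. Let $\zeta_1,\ldots,\zeta_J$ be independent uniform signs. The symmetrization inequality [12, Lemma 26.2] gives

$$\Delta:=\mathbb E\max_{I\in\mathcal I}\Big(J\bar\varphi(I)-\sum_i\varphi_i(I)\Big)\le2\,\mathbb E\max_{I\in\mathcal I}\sum_i\zeta_i\varphi_i(I).$$

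The contraction inequality [12, Lemma 26.9] states that $\mathbb E\max_I\sum_i\zeta_i\psi(f_i(I))\le\mathbb E\max_I\sum_i\zeta_if_i(I)$ for any real functions $f_i$ and any $1$-Lipschitz function $\psi$. We have $2\varphi_i=a_i+b_i-|a_i-b_i|$. Taking $\psi(x)=-|x|$, we obtain

$$\Delta\le\mathbb E\max_I\sum_i\zeta_i\big(a_i(I)+b_i(I)\big)+\mathbb E\max_I\sum_i\zeta_i\big(a_i(I)-b_i(I)\big).$$

Fix the splits and one of these two terms. Write $a_i(I)\pm b_i(I)=\sum_{e\in I}c_i(e)$, where $c_i=(\mathbf 1_{A_i}\pm\mathbf 1_{B_i})/|A_i|$. Then $\sum_ec_i(e)^2\le4/(\kappa R)$. By two applications of the Cauchy–Schwarz inequality, the term is at most

$$\sum_e\mathbb E\Big|\sum_i\zeta_ic_i(e)\Big|\le\sum_e\Big(\sum_ic_i(e)^2\Big)^{1/2}\le\Big(R\sum_{i,e}c_i(e)^2\Big)^{1/2}\le2\sqrt{J/\kappa}.$$

Thus $\Delta\le4\sqrt{J/\kappa}<J\eta/2$. Consequently, we can fix the splits so that $\sum_i\varphi_i(I)>0$ for every $I\in\mathcal I$.

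For each of these splits, take an attribute to which it belongs. For any values of the chosen attributes, the set $I$ of surviving conflicts is disjoint from $A_i$ or from $B_i$ for each $i$. Hence $\sum_i\varphi_i(I)=0$, and so $|I|<\alpha R$. Finally,

$$J\le2^{9+14/t}\alpha^{-t-4}D^{1+4/t}+1\le2^{24}\alpha^{-t-4}D^{1+4/t}.\qquad\square$$

Taking $\theta=0$ and $t=\lfloor2\sqrt{\ln D(\mathcal U)/\ln(1/\alpha)}\rfloor+1$, we obtain the almost linear bound.

**Corollary 1.** *Let $\mathcal U$ be nondegenerate, $0<\alpha<1$, and $D=D(\mathcal U)$. Then*

$$d_\alpha^1(\mathcal U)\le2^{24}\alpha^{-5}D\exp\Big(4\sqrt{\ln D\,\ln\tfrac1\alpha}\Big).$$

*The set of attributes can be chosen so that strictly fewer than $\alpha R(\mathcal U)$ conflicts survive.*

We now describe an algorithm that needs only linearly many attributes per round. It follows the maximal matching argument for vertex cover. Its parameters are a rational number $\varepsilon\in(0,1)$ and a positive integer $r$.

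**Algorithm $\mathcal V_{\varepsilon,r}$**

*Step 1.* Let $\beta$ be the empty word.

*Step 2.* If $r$ rounds have been performed or $R(\mathcal U\beta)=0$, stop. Otherwise, set $Y=P(\mathcal U\beta)$ and $T=\emptyset$.

*Step 3.* While $|Y|>\varepsilon R(\mathcal U\beta)$, apply Lemma 1 to $\mathcal U\beta$ and $Y$ with $\theta=0$. Add the resulting attribute to $T$, and delete from $Y$ the union $A\cup B$ of its split.

*Step 4.* Compute all attributes from $T$, append the corresponding letters to $\beta$, and go to Step 2.

**Theorem 2.** *Let $\mathcal U$ be nondegenerate. Each round of $\mathcal V_{\varepsilon,r}$ takes polynomial time and computes at most $\lceil2D(\mathcal U)\ln\frac1\varepsilon\rceil$ attributes. On every input, at most $\big(\frac{1+\varepsilon}2\big)^rR(\mathcal U)$ conflicts survive. In particular, $d_\alpha^r(\mathcal U)=O(D(\mathcal U))$ for fixed $r$ and $\alpha$ with $2^{-r}<\alpha<1$.*

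*Proof.* By Lemma 1 and (1), each iteration of Step 3 multiplies $|Y|$ by at most $1-1/(2D(\mathcal U))$. This gives the bound on $|T|$. The time is polynomial because $|Y|$ decreases at each iteration.

The sets $A\cup B$ deleted in one round are pairwise disjoint, and together they contain at least $(1-\varepsilon)R(\mathcal U\beta)$ conflicts. Any answers remove at least half of each of these sets. Hence the round multiplies the number of conflicts by at most $(1+\varepsilon)/2$. For $\alpha>2^{-r}$, it remains to choose $\varepsilon\le2\alpha^{1/r}-1$. □

*Note 1.* For $\varepsilon=1/2$ and $\alpha>0$, the algorithm gives an $\alpha$-decision tree with $\lceil\log_{4/3}\frac1\alpha\rceil$ rounds of at most $2D(\mathcal U)$ attributes each. For $\alpha\le1/2$, this matches the depth bound from [11] up to a constant factor. With $\lfloor\log_{4/3}R(\mathcal U)\rfloor+1$ rounds, the tree is exact.

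The next theorem shows that the threshold $2^{-r}$ cannot be lowered. It also shows that, for fixed $\alpha<1/2$, the exponent in Corollary 1 is optimal up to a factor $O(\sqrt{\ln\ln D})$.

**Theorem 3.** *Let $r\ge1$ and $0<\alpha<2^{-r}$. There are a constant $c=c(\alpha,r)>0$ and distributed decision tables $\mathcal U$ with arbitrarily large $D(\mathcal U)$, consisting of tables with two rows, such that*

$$d_\alpha^r(\mathcal U)\ge d_0(\mathcal U)\exp\Bigg(c\sqrt{\frac{\ln d_0(\mathcal U)}{\ln\ln d_0(\mathcal U)}}\Bigg).$$

*Proof.* Since $\alpha<2^{-r}$, we can fix $\tau>0$ such that $\delta=p^r-\alpha>0$, where $p=\Pr[\xi>\tau]$. Let $1/\varepsilon$ be a sufficiently large integer, and take the graph $G$ from Lemma 3. Put $h=1$, let $X$ contain each vertex $1/\varepsilon$ times, and let $\mathcal U=\mathcal U(G,X)$. Then $R(\mathcal U)=M/\varepsilon$. Each independent set contains at most $M$ points of $X$, so $d_0(\mathcal U)\le2M$ by Lemma 4.

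Consider an $\alpha$-decision tree with $r$ rounds and depth $K=d_\alpha^r(\mathcal U)$. Apply Lemma 5 with $z=1$ and $\ell=r$. On some input, the nonprivate letters leave a fraction at least $p^r-rK\varepsilon/M$ of the conflicts. The private letters remove a further fraction at most $K\varepsilon/M$. Therefore $\alpha\ge p^r-(r+1)K\varepsilon/M$. For small $\varepsilon$, this gives

$$\frac K{d_0(\mathcal U)}\ge\frac{\delta}{2(r+1)\varepsilon}\ge e^{L/2},\qquad L=\ln\frac1\varepsilon.$$

By Lemma 3(a), $L\le\ln(2M)\le C'L^2\ln L$, where $C'$ depends only on $\tau$. Hence

$$L^2\ge\frac{\ln(2M)}{C'\ln\ln(2M)}.$$

As $\varepsilon\to0$, we have $K\to\infty$. By Corollary 1, $D(\mathcal U)\to\infty$, and so $d_0(\mathcal U)\to\infty$. The function $\ln x/\ln\ln x$ increases for large $x$, and $d_0(\mathcal U)\le2M$. The statement follows. □

For exact trees, one level of attributes is no longer enough for our lower bound, and we use the full construction from Example 1.

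**Theorem 4.** *(a) For any nondegenerate $\mathcal U$ and any $r\ge1$,*

$$d_0^r(\mathcal U)\le2^{24}\,r\,R(\mathcal U)^{9/\sqrt r}D(\mathcal U).$$

*(b) There are absolute constants $c,C>0$ such that, for every integer $r\ge2$ and every real $x\ge r$, some distributed decision table $\mathcal U$ satisfies $x\le\ln R(\mathcal U)\le Cx$ and*

$$d_0^r(\mathcal U)\ge R(\mathcal U)^{c/\sqrt{r\ln r}}\,d_0(\mathcal U).$$

*Its tables have two rows each. No restriction is imposed on the number of attributes.*

*Proof.* (a) Let $R=R(\mathcal U)$. If $R=1$, one attribute is enough. Otherwise, in each round apply Corollary 1 with $\alpha=R^{-1/r}$ to the current table $\mathcal U\beta$, as long as it is nondegenerate. After $r$ rounds, fewer than $\alpha^rR=1$ conflicts survive. By (1), $D(\mathcal U\beta)\le D(\mathcal U)\le R$. Hence each round uses at most $2^{24}R^{5/r+4/\sqrt r}D(\mathcal U)$ attributes.

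(b) Let $\ell_0$ be a sufficiently large absolute constant. Choose the least integer $\ell\ge\ell_0$ for which $z=\lceil\ell\ln\ell\rceil$ satisfies $\ell z\ge r$. Then

$$\ell z=O(r),\qquad z=O(\sqrt{r\ln r}).\tag{3}$$

Put $\tau=\sqrt{x/r}\ge1$ and $\varepsilon=e^{-12\ell\tau^2}$, and take the graph $G$ from Lemma 3. Here $u=6\ell$, so $M\le\varepsilon^{-C_2z}$ for an absolute integer constant $C_2$. By (2), $p\ge e^{-3\tau^2}$, and so $p^\ell\ge\varepsilon^{1/4}$. Set

$$h=(C_2+303)z,\qquad n=\lfloor M\varepsilon^{-h}\rfloor,\qquad K=\lfloor M\varepsilon^{-1/2}\rfloor.$$

Since $\varepsilon^{-1/4}\ge e^{3\ell}$, we can choose $\ell_0$ so that

$$\varepsilon^{-1/4}\ge\max\{2\ell z,\ 128h\}.\tag{4}$$

Let $X$ consist of $n$ independent uniform points of $V^h$. We claim that, with positive probability, $X$ has both of the following properties.

(i) Each product of $h$ independent sets contains at most $6hM$ points of $X$.

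(ii) If $Y$ is the complement of a union of at most $K$ sides and $\nu(Y)\ge\varepsilon^{301z}/2$, then $Y$ contains more than $K$ points of $X$.

We use two Chernoff bounds for a binomial variable $Z$ with mean $\lambda$. First, $\Pr[Z\ge b]\le2^{-b}$ for $b\ge6\lambda$. Second, $\Pr[Z\le\lambda/2]\le e^{-\lambda/8}$.

In (i), there are at most $2^{hM}$ products, and the mean for each is at most $n\varepsilon^h\le M$. So (i) fails with probability at most $2^{-5hM}<1/2$.

There are at most $hM2^{(h-1)M}<2^{2hM}$ sides, and hence at most $2^{2hMK}$ sets $Y$ in (ii). We have $K\le\varepsilon^{-(C_2+1)z}$. By (4), the mean for each such $Y$ is at least

$$\frac M4\,\varepsilon^{301z-h}=\frac M4\,\varepsilon^{-(C_2+2)z}\ge\frac{MK}4\,\varepsilon^{-z}\ge32hMK.$$

So (ii) fails with probability at most $2^{2hMK}e^{-4hMK}<1/2$. This proves the claim.

Fix such an $X$, and put $\mathcal U=\mathcal U(G,X)$. By (i) and Lemma 4, $d_0(\mathcal U)\le7hM$. Now consider any tree with $\ell z$ rounds and depth at most $K$. By (4),

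$$\frac{\ell zK\varepsilon}{Mp^\ell}\le\ell z\,\varepsilon^{1/4}\le\frac12.$$

Also, $p^{\ell z}q^{z-1}\ge\varepsilon^{301z}$. Lemma 5 therefore gives an input for which $\nu(Y)\ge\varepsilon^{301z}/2$. By (ii), more than $K$ conflicts survive the nonprivate letters. The private letters remove at most $K$ of them, so the tree is not exact.

Thus $d_0^r(\mathcal U)\ge K+1\ge M\varepsilon^{-1/2}$. By (4),

$$\frac{d_0^r(\mathcal U)}{d_0(\mathcal U)}\ge\frac{\varepsilon^{-1/2}}{7h}\ge\varepsilon^{-1/4}.$$

Finally, $R(\mathcal U)=n$, and

$$\varepsilon^{-z}\le n\le\varepsilon^{-(2C_2+303)z}.$$

Together with (3), these inequalities give $\varepsilon^{-1/4}\ge R(\mathcal U)^{c/\sqrt{r\ln r}}$ and $x\le\ln R(\mathcal U)\le Cx$. □

Taking $x=r$ in Theorem 4(b) and using Note 1, we find the order of the number of rounds needed for a polylogarithmic loss.

**Corollary 2.** *Every distributed decision table with $R=R(\mathcal U)\ge2$ has an exact tree with $O(\ln R)$ rounds and depth $O(d_0(\mathcal U)\ln R)$. For some absolute constant $c>0$, there are distributed tables with arbitrarily large $R$ for which every exact tree with at most $c\ln R$ rounds has depth at least $d_0(\mathcal U)\exp(c\sqrt{\ln R/\ln\ln R})$.*

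## 5 Single Tables and Graphs

In this section, we show that the lower bounds from Sect. 4 cannot hold for a single table. We then apply Theorem 1 to independent sets in graphs.

**Proposition 1.** *Let $\mathcal U=(U_1)$ be nondegenerate, $0<\alpha<1$, and $r\ge1$. Then*

$$d_\alpha^1(\mathcal U)\le2\lceil D(\mathcal U)/\alpha\rceil,\qquad d_0^r(\mathcal U)\le2r\big\lceil D(\mathcal U)R(\mathcal U)^{1/r}\big\rceil.$$

*Proof.* Let $D=D(\mathcal U)$ and $R=R(\mathcal U)$. For a set of attributes $T$, call the set of conflicts that survive an assignment to $T$ a *class*. All attributes belong to the same table, so different assignments give disjoint classes. Let $\Psi$ be the sum of $(|Y|/R)^2$ over all classes $Y$.

Start with $T=\emptyset$ and $\Psi=1$. While a largest class $Y$ satisfies $y=|Y|/R\ge\alpha$, add to $T$ the attribute that Lemma 1 gives for $Y$ with $\theta=0$. Each new class inside $Y$ has at most $(1-1/D)|Y|$ conflicts, and the contributions of the other classes do not increase. Since $\Psi\le y$, the value of $\Psi$ decreases by at least

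$$y^2/D\ge\max\{\Psi,\alpha\}^2/D.$$

While $\Psi$ stays positive, each step therefore increases $1/\Psi$ by at least $1/D$. After $\lceil D/\alpha\rceil$ steps, $\Psi<\alpha$. Another $\lceil D/\alpha\rceil$ steps would make $\Psi$ negative. So the process stops earlier, and then every class has fewer than $\alpha R$ conflicts.

The second bound is obvious for $R=1$. For $R\ge2$, we repeat the construction $r$ times with $\alpha=R^{-1/r}$. □

**Proposition 2.** *Let $0<\alpha<1$ and $t$ be a positive integer. Every graph with $M$ vertices and independence number at most $\alpha^tM/4$ has a spanning subgraph with at most $2^{24}\alpha^{-t-4}M^{1+4/t}$ edges and independence number at most $\alpha M$.*

*Proof.* Let $G$ be the graph and $J$ be the stated bound on the number of edges. Take $h=1$, and let $X$ contain each vertex $b$ times. For $\theta=\alpha^t/4$, Lemma 4 gives $D_\theta(\mathcal U(G,X))\le M$. Theorem 1 supplies a set of at most $J$ attributes. Its nonprivate attributes are the edges of a spanning subgraph $H$.

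Let $A$ be an independent set of $H$. We can assign values to the edges of $H$ so that they remove no point of $A$. The private attributes remove at most $J$ points. Hence $b|A|-J<\alpha bM$. For sufficiently large $b$, this implies $|A|\le\alpha M$. □

Letting $t$ grow and $\alpha$ decrease slowly, we see that graphs with independence number $o(M)$ have spanning subgraphs with $M^{1+o(1)}$ edges and independence number $o(M)$.

The factor $M^{o(1)}$ cannot be replaced by a power of $\ln M$. Take the graph from Lemma 3 with $\tau=1$ and $\varepsilon\to0$, so that $1/\varepsilon$ exceeds every fixed power of $\ln M$. In a spanning subgraph with $K$ edges, delete from $I$ one end of each edge contained in $I$. The result is an independent set of expected size at least $pM-\varepsilon K$.

## 6 Conclusions

For any fixed accuracy $\alpha\in(0,1)$, an approximate shared decision tree can be replaced by a fixed list of $D(\mathcal U)^{1+o(1)}$ attributes, regardless of the number of agents and the size of their tables. With a fixed number $r$ of rounds, a linear bound holds above the threshold $\alpha=2^{-r}$ and fails below it. For exact trees, the worst-case loss is $R(\mathcal U)$ raised to a power of order $1/\sqrt r$, up to a factor $\sqrt{\ln r}$ in the exponent. For a single table, the power $1/r$ is enough.

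Several questions remain open. We have not determined the behavior at $\alpha=2^{-r}$, and the factors $\sqrt{\ln\ln D}$ and $\sqrt{\ln r}$ still separate the exponents in our bounds. We do not know whether the set from Corollary 1 can be found in polynomial time, or whether Theorem 4(b) holds with polynomially many attributes.

## References

1. Agarwal, A., Assadi, S., Khanna, S.: Stochastic submodular cover with limited adaptivity. In: ACM-SIAM Symposium on Discrete Algorithms, SODA 2019 (2019). arXiv:1810.13351
2. Bollobás, B., Erdős, P.: On a Ramsey–Turán type problem. J. Comb. Theory, Ser. B **21**(2), 166–168 (1976)
3. Cicalese, F., Laber, E., Saettler, A.M.: Decision trees for function evaluation: simultaneous optimization of worst and expected cost. arXiv:1309.2796 (2013)
4. Feige, U., Langberg, M., Schechtman, G.: Graphs with tiny vector chromatic numbers and huge chromatic numbers. SIAM J. Comput. **33**(6), 1338–1368 (2004)
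5. Fox, J., Sudakov, B.: Dependent random choice. Random Struct. Algorithms **38**(1–2), 68–99 (2011)
6. Ghuge, R., Gupta, A., Nagarajan, V.: The power of adaptivity for stochastic submodular cover. In: International Conference on Machine Learning, ICML 2021 (2021). arXiv:2106.16115
7. Guillory, A., Bilmes, J.: Interactive submodular set cover. In: International Conference on Machine Learning, ICML 2010 (2010). arXiv:1002.3345
8. Karger, D., Motwani, R., Sudan, M.: Approximate graph coloring by semidefinite programming. J. ACM **45**(2), 246–265 (1998)
9. Matoušek, J.: Lectures on Discrete Geometry, Graduate Texts in Mathematics, vol. 212. Springer (2002)
10. Moshkov, M., Zielosko, B.: Combinatorial Machine Learning - A Rough Set Approach, Studies in Computational Intelligence, vol. 360. Springer (2011)
11. Ostonov, A., Moshkov, M., Zielosko, B.: Greedy algorithm for modeling approximate decision trees for distributed decision tables. In: International Conference on Computational Science, ICCS 2026. Springer (2026). DOI: 10.1007/978-3-032-29915-4_26
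12. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)
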